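# How Much of a Belief Tree Can Be Re-used Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental belief space planning carries sampled measurements, and the beliefs computed from them, from one planning session to the next. We ask how large a fraction of the sampled histories can be carried over if the new tree must have exactly the law of a tree sampled from scratch. A local rule, which applies rejection sampling node by node, keeps an explicit fraction $R_{\rm loc}$. A scheme that inspects the whole tree can keep more, and on a single rollout of length $L$ it can discard up to $2L-1$ times less. We prove that branching removes this dependence on the horizon. With $n\ge2$ samples per node, the optimal fraction satisfies $R_{\rm loc}\le R_n\le R_{\rm loc}^{1/20}$ for all models, beliefs and horizons. The worst-case ratio of the two discarded fractions is $1+\sqrt{(\ln n)/n}+O(n^{-1/2})$. As a consequence, for root beliefs at distance $\epsilon$ in the sense of the `wildfire` test, the worst-case re-usable fraction is $\exp(-\Theta(\epsilon^2+\epsilon\sqrt L))$. Independent rollouts, in contrast, admit a horizon-free guarantee.

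## 1 Introduction

A robot that plans under uncertainty estimates its objective on a tree of sampled future measurements. Every node of the tree costs an inference step. After one action is executed, the next planning session builds a similar tree from a different root belief.

The `iX-BSP` method of Farhi and Indelman (2021) exploits this similarity. It selects the closest stored branch, keeps the samples that pass a representativeness test, redraws the others, and applies importance weights. In experiments, its outcomes are statistically close to those of planning from scratch (`X-BSP`).

The two trees do not have the same law, however. Suppose that the old and new beliefs coincide. A state sample is redrawn when it lies outside an acceptance window, so the probability of lying outside the window is squared. For a scalar Gaussian and a $\pm1.5\sigma$ window, it drops from $13.4\%$ to $1.8\%$, while all the weights equal one.

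We therefore ask how much can be kept when the result must be indistinguishable from a fresh tree. Such re-use needs no weights, and it preserves the law of every objective estimate and of the selected action. The difficulty is that a scheme may inspect an entire subtree before deciding whether to keep its root. An upper bound has to cover all such schemes.

### 1.1 Related Work

Novitsky, Barenboim and Indelman (2024) extend weighted re-use to non-parametric, closed-loop tree search. Neither that work nor `iX-BSP` bounds how much an exact scheme can keep.

The local rule is the classical maximal coupling, applied step by step. In speculative decoding it is called token verification (Leviathan et al., 2023). Sun et al. (2025) showed that looking ahead along a draft improves on it. In that literature the output is a single sequence, even when the draft is a tree. Here the output is itself a tree.

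Up to normalization, $1-R_{\rm loc}$ is the adapted total variation distance of Eckstein and Pammer (2024). Its product formula appears in Acciaio, Hou and Pammer (2025) and in Beiglböck and Zona (2025). The former prove that it exceeds total variation by a factor of at most $2L-1$, and that this is sharp. The latter prove a Pinsker inequality for it, with the sharp factor $\sqrt L$.

Adapted total variation is defined through couplings that are forbidden to look ahead. For unrestricted couplings of trees, these results certify the local rule only to within a factor $2L-1$. We replace this factor by a constant. To our knowledge, optimal couplings of two branching sample trees have not been studied for this cost.

### 1.2 Paper Contributions

The contributions are as follows.

- **(a)** We show that for every $n\ge2$ the optimal re-used fraction is at most a fixed power of $R_{\rm loc}$ (Theorem 1).
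- **(b)** We determine the asymptotically sharp gain from looking ahead, uniformly in the horizon (Theorem 2).
- **(c)** We determine the re-usable fraction, up to constants in the exponent, for linear Gaussian models with equal root covariances and in the worst case at a given belief distance (Corollaries 1–3).

### 1.3 Paper Outline

Section 2 defines exact re-use. Section 3 gives the local rule and the main theorems. Section 4 applies them, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Belief Trees

Let $b$ be the root belief of the stored branch and $b'$ the current posterior. Fix an action sequence over the $L$ steps in which the two planning horizons overlap.

Given a measurement history $h=z_{1:t-1}$, let $p(\cdot|h)$ and $q(\cdot|h)$ be the laws of $z_t$ predicted from $b$ and $b'$. We use the same letters for jointly measurable densities with respect to $p+q$. Let $P$ and $Q$ be the resulting laws of $z_{1:L}$, and put

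$$
\delta(h)=\int\big(q(z|h)-p(z|h)\big)_+ ,\qquad D_t=\sum_{s=1}^t\delta(z_{1:s-1}).
$$

Thus $\delta(h)$ is a total variation distance, and $D_t$ depends only on $z_{1:t-1}$.

**Assumption 1.** Measurements lie in a standard Borel space. Every node of depth less than $L$ has $n$ children. Given the preceding levels, their measurements are drawn independently from the likelihood at that node.

This is `X-BSP` with $n_x=n$ and $n_z=1$. We place no restriction on $p$ and $q$. Indeed, every pair arises from some model, since the state may encode the whole measurement sequence.

### 2.2 Problem Statement

An *exact scheme* is a coupling $(X,Y)$ of a tree $X$ sampled with $p$ and a tree $Y$ sampled with $q$. It may use unlimited computation. A node is *kept* if its whole measurement history is the same in both trees. The belief at a kept node needs the correction from $b$ to $b'$, but none of its future measurement factors changes. Define

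$$
R_n=\sup_{(X,Y)}\ \mathbb E\big[\,n^{-L}\cdot\#\{\text{kept leaves}\}\,\big].
$$

For a single rollout, $R_1=1-\mathrm{TV}(P,Q)$.

**Lemma 1.** *If the likelihoods are non-atomic, $R_n$ is unchanged when a history may be re-used at any position in the new tree.*

*Proof.* Siblings almost surely have distinct measurements. Equality of histories is therefore a partial bijection that respects parents, and it extends to a tree automorphism $\sigma$. In $(X,\sigma Y)$, all common histories occupy the same positions.

Apply one independent, uniform automorphism $\pi$ to both trees. The tree laws are invariant under automorphisms, and $\pi\sigma$ is uniform and independent of $Y$. Hence $(\pi X,\pi\sigma Y)$ is an exact scheme. ∎

We examine a scheme along an independent, uniformly chosen path from the root to a leaf. Let $X_{1:L}$ and $Y_{1:L}$ be the measurements on this path. Let $\tau$ be the first depth at which they differ, with $\tau=\infty$ if they never do. The expected kept fraction is then $\mathbb P(\tau=\infty)$. Because the scheme may look ahead, $\tau$ can be correlated with the later measurement innovations.

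## 3 Approach

We first recall the local rule and show by example that it is not optimal. We then bound the gain from looking ahead at one level, and combine the levels.

### 3.1 The Local Rule

**Algorithm 1.** Start at the root. At a kept node with history $h$, treat each stored child $z$ independently:

1. Keep the child with probability $\min\{1,q(z|h)/p(z|h)\}$, and continue recursively.
2. Otherwise, replace it by a sample from $(q-p)_+/\delta(h)$ and grow a fresh subtree below it using $q$.

Each child has law $\min(p,q)+(q-p)_+=q$, and the decision does not depend on its descendants. The scheme is therefore exact. It keeps the fraction

$$
R_{\rm loc}=\int\prod_{t=1}^L\min\{p(z_t|z_{1:t-1}),\,q(z_t|z_{1:t-1})\}. \tag{1}
$$

### 3.2 Walk-through Example

Let $n=L=2$. The first measurement is a sign, with $p(+)=3/7$ and $q(+)=4/7$. The second is a bit. After $+$, the bit is $0$ under $p$ and fair under $q$. After $-$, it is fair under $p$ and $0$ under $q$. Then $R_{\rm loc}=3/7$.

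A better scheme changes $-$ to $+$ exactly when the two children are $11$, which has probability $1/7$. It resets the children of the other $-$ nodes to $00$. It gives each old $+$ node the children $00$, $01$ or $10$, chosen uniformly.

This scheme is exact and keeps $4/7$. It gains by discarding those nodes whose children would have needed repair anyway.

### 3.3 The Gain from Looking Ahead at One Level

A discarded node has $n^k$ descendants $k$ levels below it, and their average typically fluctuates by about $n^{-k/2}$. This suggests that the gain decays geometrically in $k$. A scheme can, however, concentrate on rare subtrees with much larger fluctuations. The next lemma shows that geometric decay holds regardless.

Choose numbers $c_k>n^{-k}$ and $\eta_k$, for $k\ge1$, such that

$$
e^{-2n^k(c_k-n^{-k})^2}\le\eta_k,\qquad \Lambda:=\prod_{k\ge1}(1+2\eta_k)<2, \tag{2}
$$

and set

$$
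\omega_k=\Big(1+2c_k+\frac1{8n^kc_k}\Big)\prod_{j>k}(1+2\eta_j)-1 .
$$

**Lemma 2 (One-level inequality).** *Fix $t\le L$. Let $g(h,z)\in[0,1]$ be a measurable function of histories of length $t$ that vanishes unless $q(z|h)>p(z|h)$. Put*

$$\kappa(h)=\int g(h,z)\,(q-p)(dz|h).$$

*Let $\mathcal A$ be a measurable set of histories. Suppose that $g$ vanishes on all extensions of every history of length at most $t-2$ outside $\mathcal A$. Then every exact scheme satisfies*

$$
(2-\Lambda)\,\mathbb E[\kappa(Y_{1:t-1});\tau\ge t]\le \mathbb E[g(Y_{1:t});\tau=t]+\sum_{k=1}^{t-1}\omega_k\,\mathbb P(\tau=t-k,\ Y_{1:\tau-1}\in\mathcal A). \tag{3}
$$

*Proof.* See Appendix A. ∎

### 3.4 Bounds on Every Exact Scheme

**Theorem 1 (Kept fraction).** *For each $n\ge2$ there is a constant $\gamma_n\ge1/18$, with $\gamma_n=1-O(\sqrt{(\ln n)/n})$, such that for all $L,p,q$ and every exact scheme,*

$$
\mathbb E\big[e^{\gamma_nD_L};\ \tau=\infty\big]\le1. \tag{4}
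$$

*Moreover,*

$$
R_{\rm loc}\le R_n\le R_{\rm loc}^{1/20}. \tag{5}
$$

*Proof.* See Appendix B. ∎

When most of the tree is kept, the relevant quantity is the discarded fraction. Let $C_n$ be the least constant such that

$$1-R_{\rm loc}\le C_n(1-R_n)\qquad\text{for all }L,p,q.$$

The sharp factor $2L-1$ of Acciaio, Hou and Pammer gives $C_1=\infty$.

**Theorem 2 (Discarded fraction).** *We have $C_n\le20$ for every $n\ge2$. As $n\to\infty$,*

$$
C_n=1+\sqrt{\frac{\ln n}{n}}+O\Big(\frac1{\sqrt n}\Big).
$$

*The lower bound already holds for $L=2$ and non-atomic likelihoods.*

*Proof.* See Appendix C. ∎

Thus adapted total variation is equivalent, uniformly in the horizon, to an ordinary transport distance between binary sample trees.

*Remark.* In a tree that also branches over actions, each action sequence defines a tree of the kind above. The local rule treats all of them at once. The comparisons in Theorems 1 and 2 pass to the average over action sequences, by Jensen's inequality and linearity respectively.

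## 4 Results

In this section both sessions use the same motion and measurement models.

### 4.1 Linear Gaussian Models

Let the models be linear Gaussian with non-degenerate measurement noise, and let $b,b'$ be Gaussian with the same covariance. The two Kalman filters then have the same gains. The difference between their predictions of $z_t$ therefore does not depend on the history. Let $\Delta_t$ be its Mahalanobis length with respect to the innovation covariance, and let $\bar N$ be the standard normal tail.

**Corollary 1.** *Put $S=\|\Delta\|_1/\sqrt{2\pi}+\|\Delta\|_2^2/8$. Then*

$$
R_1=2\bar N(\|\Delta\|_2/2),\qquad e^{-S}\le R_n\le e^{-S/40}\quad(n\ge2).
$$

*Proof.* The whitened innovations of the old filter are independent standard normals under $P$. Under $Q$ they are shifted by deterministic vectors of lengths $\Delta_t$. This gives the formula for $R_1$, and also $R_{\rm loc}=\prod_t2\bar N(\Delta_t/2)$.

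At $s\ge0$, the normal hazard rate lies between $\max\{s,\sqrt{2/\pi}\}$ and $s+\sqrt{2/\pi}$. Integrating gives $S/2\le-\ln R_{\rm loc}\le S$. Now apply (5). ∎

So for small discrepancies, a rollout pays their $\ell_2$ norm and a branching tree pays their $\ell_1$ norm.

### 4.2 Dependence on the Belief Distance

The `wildfire` test of `iX-BSP` compares beliefs through

$$\epsilon=\mathbb D_{\sqrt J}(b,b')=\Big(\tfrac12\mathrm{KL}(b\|b')+\tfrac12\mathrm{KL}(b'\|b)\Big)^{1/2}.$$

**Corollary 2.** *Put $E=\epsilon^2+\epsilon\sqrt{L/2}$. Every model satisfies $R_{\rm loc}\ge e^{-E}$. Conversely, for every $\epsilon$ and $L$ there is a scalar linear Gaussian model with $R_n\le e^{-E/320}$ for all $n\ge2$.*

The first assertion is an exponential variant of the Beiglböck–Zona inequality and uses the same chain-rule argument. The converse is the new part.

*Proof.* Since (1) is symmetric, we may assume $\mathrm{KL}(b\|b')\le\epsilon^2$. Data processing gives $\mathrm{KL}(P\|Q)\le\epsilon^2$. By Jensen's inequality,

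$$-\ln R_{\rm loc}\le\sum_t\mathbb E_P\big(\ln(p/q)\big)_+ .$$

At each history, $\int p\,(\ln(p/q))_+\le \mathrm{KL}(p\|q)+\delta$, and Pinsker's inequality gives $\delta\le\sqrt{\mathrm{KL}(p\|q)/2}$. The chain rule and Cauchy–Schwarz bound the sum by $E$.

For the converse, consider a static landmark $\ell$ with $b=\mathcal N(0,1)$ and $b'=\mathcal N(\sqrt2\,\epsilon,1)$. Let $z_t=\ell+v_t$ with independent $v_t\sim\mathcal N(0,\sigma^2)$. Then

$$
\Delta_t=\frac{\sqrt2\,\epsilon\,\sigma}{\sqrt{(\sigma^2+t-1)(\sigma^2+t)}}. \tag{6}
$$

Taking $\sigma^2=L$ gives $\|\Delta\|_1\ge\epsilon\sqrt{L/2}$ and $\|\Delta\|_2^2=\epsilon^2$. Hence $S\ge E/8$, and Corollary 1 applies. ∎

An entire rollout can be treated as one measurement. The first assertion then shows that independent rollouts retain at least the fraction $e^{-\epsilon^2-\epsilon/\sqrt2}$ at every horizon.

### 4.3 A Fixed Sensor and a Growing Horizon

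**Corollary 3.** *In the landmark model, fix $\epsilon,\sigma>0$ and put $a=\epsilon\sigma/\sqrt\pi$. Then $R_1\ge2\bar N(\epsilon/\sqrt2)$ for all $L$. For every $n\ge2$, as $L\to\infty$,*

$$R_n=\Omega(L^{-a})\qquad\text{and}\qquad R_n=O(L^{-\gamma_na}).$$

*Proof.* By (6), $\|\Delta\|_2^2\le2\epsilon^2$, which gives the bound on $R_1$. The distance $\delta$ at step $t$ is deterministic and equals $a/t+O(t^{-2})$. Apply (1) and (4). ∎

Thus an arbitrarily small error in one landmark eventually forces almost all the leaves of a binary tree to be replaced, whichever exact scheme is used.

## 5 Conclusions

Once a belief tree branches, node-by-node rejection sampling is within a constant factor of the best exact re-use scheme. The factor tends to one at the rate $\sqrt{(\ln n)/n}$, uniformly in the horizon. The worst-case loss of order $\epsilon\sqrt L$ for close beliefs is therefore caused by branching itself. For an open-loop objective, independent rollouts avoid it.

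The bounds concern complete histories and unweighted trees. They do not limit weighted estimators, or schemes that attach an old measurement to a different history, both of which `iX-BSP` permits. The constant $20$ is not optimized, and the exact value of $C_2$ remains open.

## Appendix A: Proof of Lemma 2

As in Kantorovich duality, we construct two mean-zero test functions and compare them on every pair of trees. They are averages over the leaves, clipped at every ancestor.

We use the following standard fact (Boucheron et al., 2013, Corollary 3.2 and Theorem 6.2). Suppose a function of $m$ independent variables changes by at most $a$ when one variable changes. Then its variance is at most $ma^2/4$, and each one-sided deviation of size $s$ from its mean has probability at most $e^{-2s^2/(ma^2)}$.

### A.1 The Test Functions

Truncate all trees at depth $t$. The *height* of a node $u$ is $t-|u|$, where $|u|$ is its depth. Let $\mathsf P$ and $\mathsf Q$ denote expectation when the leaf measurements are redrawn independently from $p$ and $q$, respectively, with the rest of the tree fixed. A bar denotes an average over the children of a node.

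For a leaf $w$, let $g_w$ be the value of $g$ at its history, and put

$$\Phi_w=g_w-\mathsf Pg_w,\qquad \Psi_w=g_w-\mathsf Qg_w.$$

For a node $u$ of height $k\ge1$, put

$$
\rho_u=(-c_k-\bar\Phi_u)_+-(\bar\Psi_u-c_k)_+,
$$

$$
\Phi_u=\bar\Phi_u+\rho_u-\mathsf P\rho_u,\qquad \Psi_u=\bar\Psi_u+\rho_u-\mathsf Q\rho_u .
$$

Let $\kappa_u$ be the average, over the leaves below $u$, of $\kappa$ at the history of the leaf's parent. The following properties hold at height $k$:

1. $\mathsf P\Phi_u=\mathsf Q\Psi_u=0$.
2. With the rest of the tree fixed, $\Phi_u$ and $\Psi_u$ are nondecreasing and $n^{-k}$-Lipschitz in each of the $n^k$ values $g_w$ below $u$.
3. The difference $m_u=\Phi_u-\Psi_u$ does not depend on the leaf measurements, and $0\le m_u\le\kappa_u$.

They are immediate for leaves. Assume them for the children of $u$. Property 1, and the fact that $m_u$ does not depend on the leaves, follow from the definitions. Since $\bar m_u\ge0$,

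$$
\bar\Phi_u+\rho_u=\operatorname{med}(-c_k,\ \bar\Phi_u,\ \bar m_u+c_k),\qquad
\bar\Psi_u+\rho_u=\operatorname{med}(-c_k-\bar m_u,\ \bar\Psi_u,\ c_k), \tag{7}
$$

where med is the median. This gives property 2.

Finally, $m_u=\mathsf Q\Phi_u-\mathsf P\Phi_u$. The maximal coupling of $p$ and $q$ moves only points where $p>q$, and $g=0$ at those points. It therefore never decreases $g$, and it increases $g$ by $\kappa$ on average. Together with property 2, this gives $0\le m_u\le\kappa_u$.

The averages $\bar\Phi_u$ and $\bar\Psi_u$ also satisfy properties 1 and 2. Conditioning on one leaf moves their means by at most $n^{-k}$. So by (2), even conditionally on any one leaf,

$$
\mathsf P(\bar\Phi_u<-c_k)\le\eta_k,\qquad \mathsf Q(\bar\Psi_u>c_k)\le\eta_k. \tag{8}
$$

Their variances are at most $n^{-k}/4$. Using $(s-c)_+\le s^2/(4c)$ and (7), we obtain on every tree

$$
\Phi_u\ge-c_k-\frac1{16n^kc_k},\qquad \Psi_u\le c_k+\frac1{16n^kc_k}. \tag{9}
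$$

### A.2 A Deterministic Comparison

Fix two trees $x,y$. For the root, and for every node whose parent is kept, define four numbers by the table below. Here $k$ is the node's height and $h$ is its parent's history.

| Node $u$ | $K_u$ | $F_u$ | $N_u$ | $M_u$ |
|---|---|---|---|---|
| leaf | $\kappa(h)$ | $0$ | $(g_u(y)-g_u(x))_+$ | $\kappa(h)$ |
| $k\ge1$, not kept, $h\in\mathcal A$ | $0$ | $1$ | $0$ | $1+2c_k+\frac1{8n^kc_k}$ |
| $k\ge1$, not kept, $h\notin\mathcal A$ | $0$ | $0$ | $0$ | $0$ |
| $k\ge1$, kept | $\bar K_u$ | $\bar F_u$ | $\bar N_u$ | $(1+2\eta_k)\bar M_u$ |

Only $N_u$ depends on the leaf measurements. Put $\Lambda_k=\prod_{j\le k}(1+2\eta_j)$. Induction on the height gives

$$
K_u\le\kappa_u(x),\,\kappa_u(y)\le K_u+F_u,\qquad M_u\ge\Lambda_kK_u+F_u. \tag{10}
$$

When $x=y$, we have $K_u=\kappa_u$, $F_u=N_u=0$ and $M_u=\Lambda_k\kappa_u$.

We claim that

$$
\Phi_u(x)-\Psi_u(y)\ge2K_u+F_u-N_u-M_u. \tag{11}
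$$

We use induction on the height, for all pairs of trees at once. For the first row, the left side is $\kappa(h)+g_u(x)-g_u(y)$. For the second row, use (9). For the third row, $g$ vanishes below $u$ in both trees, so both sides are zero.

Now let $u$ be kept and have height $k\ge1$. Averaging (11) over its children gives

$$
\bar\Phi_u(x)-\bar\Psi_u(y)\ge T:=2K_u+F_u-N_u-\bar M_u. \tag{12}
$$

**Clipping preserves (12).** Apply (12) to the pair $(x,x)$, and then use (10) for the pair $(x,y)$. This gives

$$\bar m_u(x)\ge(2-\Lambda_{k-1})\kappa_u(x)\ge(2-\Lambda_{k-1})K_u\ge T.$$

Likewise $\bar m_u(y)\ge T$.

Evaluate the first median in (7) at $x$ and the second at $y$. Their corresponding arguments differ by $\bar m_u(y)$, by $\bar\Phi_u(x)-\bar\Psi_u(y)$ and by $\bar m_u(x)$. All three differences are at least $T$. Hence

$$
(\bar\Phi_u+\rho_u)(x)-(\bar\Psi_u+\rho_u)(y)\ge T. \tag{13}
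$$

**Centering costs at most $2\eta_k\bar M_u$.** Form $\hat x$ and $\hat y$ by redrawing the leaves of $x$ from $p$ and those of $y$ from $q$. Do this independently across leaf positions, and use the maximal coupling wherever the parent is kept.

The new pair has the same $K_u$, $F_u$ and $\bar M_u$. Its quantity $\hat N_u$ is a sum of nonnegative terms, each depending on one leaf position, and $\mathbb E\hat N_u=K_u$.

Apply (12) to $(\hat x,\hat y)$, and use $\bar m_u\le K_u+F_u$ in both trees. It follows that $\bar\Phi_u(\hat y)-\bar\Phi_u(\hat x)$ and $\bar\Psi_u(\hat y)-\bar\Psi_u(\hat x)$ are both at most

$$U:=(\bar M_u-K_u)+\hat N_u,$$

where $\bar M_u-K_u\ge0$ by (10). The definition of $\rho_u$ now gives

$$
\rho_u(\hat x)-\rho_u(\hat y)\le U\,\big(\mathbf 1\{\bar\Phi_u(\hat x)<-c_k\}+\mathbf 1\{\bar\Psi_u(\hat y)>c_k\}\big).
$$

Take expectations, applying the conditional form of (8) to each term of $\hat N_u$. We obtain

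$$\mathsf P\rho_u(x)-\mathsf Q\rho_u(y)\le2\eta_k\,\mathbb EU=2\eta_k\bar M_u.$$

Subtracting this from (13) proves (11).

### A.3 Taking Expectations

Apply (11) at the root to an exact scheme $(X,Y)$. The left side has mean zero by property 1. At the root,

$$\mathbb EK=\mathbb E[\kappa(Y_{1:t-1});\tau\ge t],\qquad \mathbb EN\le\mathbb E[g(Y_{1:t});\tau=t].$$

Unrolling the table gives

$$M-F\le\Lambda K+\sum_vn^{-|v|}\omega_{t-|v|},$$

where $v$ ranges over the nodes of the second row. The expectation of this sum is the last term of (3). ∎

## Appendix B: Proof of Theorem 1

### B.1 The Exponential Bound

Put $\omega_0=1$, and suppose that $\gamma>0$ satisfies

$$
\gamma\sum_{k\ge0}\omega_ke^{\gamma k}\le2-\Lambda. \tag{14}
$$

Evaluate $D_t$ along $Y_{1:L}$, and write $\delta_t=D_t-D_{t-1}\le1$. For real $a$, apply Lemma 2 with

$$g=\mathbf 1\{q>p\}\,\mathbf 1\{D_t>a\},\qquad \mathcal A=\{z_{1:s-1}:\ s<t,\ D_s+t-s>a\}.$$

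This gives

$$
(2-\Lambda)\,\mathbb E[\delta_t;\ D_t>a,\ \tau\ge t]\le\sum_{k=0}^{t-1}\omega_k\,\mathbb P(\tau=t-k,\ D_\tau+k>a).
$$

Integrate over $\mathbb R$ against $\gamma e^{\gamma a}\,da$, sum over $t$, and use (14). The result is

$$
\gamma\,\mathbb E\sum_{t\le\tau\wedge L}\delta_te^{\gamma D_t}\le\mathbb E[e^{\gamma D_\tau};\tau\le L].
$$

Since $e^{\gamma D_t}-e^{\gamma D_{t-1}}\le\gamma\delta_te^{\gamma D_t}$, the left side is at least $\mathbb Ee^{\gamma D_{\tau\wedge L}}-1$. Cancelling the contribution of $\{\tau\le L\}$ gives (4) with this $\gamma$.

### B.2 Choice of Parameters

**All $n\ge2$.** Take $c_k=2(3/4)^k$ and $\eta_k=e^{-2k-2}$. Then

$$n^k(c_k-n^{-k})^2\ge f(k):=4(9/8)^k-4(3/4)^k+2^{-k}\ge k+1.$$

For the last inequality, note that $f(0)=1$ and

$$f(k+1)-f(k)=\tfrac12(9/8)^k+(3/4)^k-2^{-k-1}\ge1.$$

This is checked directly for $k\le5$. For $k\ge6$, the first term exceeds one and the remainder is positive.

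We have $\prod_{j>k}(1+2\eta_j)\le\exp(0.0424\,e^{-2k})$ for $k\ge0$. Hence $\Lambda<1.05$, so (2) holds. For $k\ge1$,

$$\omega_k\le1.006\Big(4(3/4)^k+\tfrac1{16}(2/3)^k\Big)+0.043\,e^{-2k}\le4.1\,(3/4)^k.$$

For $\gamma=1/18$, the sum in (14) is therefore less than $17$. Since $17/18<0.95$, condition (14) holds.

**Large $n$.** Take $\eta_k=n^{-k/2}$ and $c_k=n^{-k}+\frac12\sqrt{kn^{-k}\ln n}$. Then (2) holds, and $\omega_k=O(\sqrt{kn^{-k}\ln n})$ uniformly in $k\ge1$. More precisely,

$$
\Lambda=1+O(n^{-1/2}),\qquad \omega_1=\sqrt{\frac{\ln n}n}+O(n^{-1/2}),\qquad \sum_{k\ge2}e^k\omega_k=O\Big(\frac{\sqrt{\ln n}}n\Big). \tag{15}
$$

The value $\gamma=(2-\Lambda)/\sum_{k\ge0}e^k\omega_k$ is at most one, so it satisfies (14). It equals $1-O(\sqrt{(\ln n)/n})$. We take $\gamma_n$ to be the larger of the available values.

### B.3 The Power Bound

Let $r$ be the density of the sub-probability measure $\mathbb P(Y_{1:L}\in\cdot\,,\ \tau=\infty)$. Put

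$$\beta=\prod_t\min(p,q),\qquad \beta^+=\prod_t\max(p,q).$$

This measure is dominated by both $P$ and $Q$, so $r^2\le\beta\beta^+$. Integrating one step at a time gives $\int\beta^+e^{-D_L}\le1$, because $(1+\delta)e^{-\delta}\le1$.

With $\gamma=1/18$, we have pointwise

$$
r\le\big(re^{\gamma D_L}\big)^{9/10}\,\beta^{1/20}\,\big(\beta^+e^{-D_L}\big)^{1/20}.
$$

Hölder's inequality, (4) and (1) give $\int r\le R_{\rm loc}^{1/20}$. The lower bound in (5) is attained by Algorithm 1. ∎

## Appendix C: Proof of Theorem 2

Concavity gives $1-s^{1/20}\ge(1-s)/20$ on $[0,1]$. Hence (5) implies $C_n\le20$.

### C.1 The Asymptotic Upper Bound

Let $V(h)$ be the fraction kept by the local rule when it starts from history $h$, with $V=1$ at depth $L$. Put $W=1-V$ and $W_0=1-R_{\rm loc}$. At every depth, take

$$g(h,z)=V(h,z)\,\mathbf 1\{q(z|h)>p(z|h)\}.$$

The recursion $V(h)=\int V(h,z)\min(p,q)$ becomes

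$$W(h)=\kappa(h)+\int W(h,z)\,q(dz|h).$$

Along $Y_{1:L}$, write $W_t=W(Y_{1:t})$ and $\kappa_t=\kappa(Y_{1:t-1})$. The variables $\zeta_t=W_t-W_{t-1}+\kappa_t$ are martingale differences, and

$$
\sum_{t>s}\kappa_t=W_s+\sum_{t>s}\zeta_t. \tag{16}
$$

In particular, $\mathbb E\sum_t\kappa_t=W_0$ and

$$
\sum_t\mathbb E\zeta_t^2\le\mathbb E\Big(\sum_t\kappa_t\Big)^2\le2\,\mathbb E\sum_t\kappa_tW_{t-1}\le2W_0.
$$

Let $d=\mathbb P(\tau\le L)$. The event $\{\tau=s\}$ is determined by the two trees and the first $s$ steps of the random path. Let $G_s$ be the average of $\sum_{t>s}\zeta_t$ over the remaining steps of the path.

The differences $\zeta$ at distinct nodes of $Y$ are orthogonal, since they are martingale differences in breadth-first order. Hence $\mathbb EG_s^2=\sum_{t>s}n^{s-t}\,\mathbb E\zeta_t^2$. By Cauchy–Schwarz,

$$
\sum_s\mathbb E[G_s;\tau=s]\le\Big(d\sum_s\mathbb EG_s^2\Big)^{1/2}\le\sqrt{\frac{2dW_0}{n-1}}.
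$$

Splitting $\sum_t\kappa_t$ at $\tau$ and using (16), we get

$$
W_0\le\mathbb E\sum_{t\le\tau\wedge L}\kappa_t+\mathbb E[W_\tau;\tau\le L]+\sqrt{\frac{2dW_0}{n-1}}.
$$

Now sum (3) over $t$, with $\mathcal A$ the set of all histories. Writing $\omega=\sum_{k\ge1}\omega_k$, this gives

$$(2-\Lambda)\,\mathbb E\sum_{t\le\tau\wedge L}\kappa_t\le\mathbb E[1-W_\tau;\tau\le L]+\omega d.$$

Since $2-\Lambda\le1$, the last two displays imply

$$
W_0\le\frac{1+\omega}{2-\Lambda}\,d+\sqrt{\frac{2dW_0}{n-1}}.
$$

Let $d$ tend to its infimum $1-R_n$, which is at most $W_0$. With the parameters of (15),

$$
C_n\le\frac{1+\omega}{(2-\Lambda)\big(1-\sqrt{2/(n-1)}\big)}=1+\sqrt{\frac{\ln n}n}+O(n^{-1/2}).
$$

### C.2 The Asymptotic Lower Bound

Let $\pi$ be the law $\mathrm{Bin}(n,\frac12)$, with point masses $\pi_j$. Fix an integer $k$ with $n/2<k\le n$, and put $\lambda=1/(k\pi_k)$. Let $\alpha>0$ be small, and let $\pi'=\mathrm{Bin}(n,\frac12-\lambda\alpha)$.

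The first measurement is a sign, with $p(+)=(1-\alpha)/2$ and $q(+)=(1+\alpha)/2$. The second is a bit. After $+$, its mean is $\frac12-\lambda\alpha$ under $p$ and $\frac12$ under $q$. After $-$, the two means are exchanged. Thus

$$1-R_{\rm loc}=\alpha+(1-\alpha)\lambda\alpha.$$

We couple the $n$ first-level subtrees independently. Each is described by its sign and its number of ones. With probability $\alpha$, pair an old subtree of type $(-,k)$ with a new subtree of type $(+,k)$. For each sign, it then remains to couple the two measures

$$\mu=\tfrac{1+\alpha}2\,\pi-\alpha\,\mathbf e_k\qquad\text{and}\qquad\nu=\tfrac{1-\alpha}2\,\pi',$$

where $\mathbf e_k$ is the unit mass at $k$. For small $\alpha$, both are nonnegative and have the same mass.

We claim that $\mu$ stochastically dominates $\nu$ for small $\alpha$. For $j>k$, the inequality $\mu[j,n]\ge\nu[j,n]$ is clear. For $1\le j\le k$, differentiating the binomial tail gives

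$$\mu[j,n]-\nu[j,n]=\alpha\big(\lambda j\pi_j-\pi[0,j-1]\big)+O(\alpha^2).$$

The beta integral for the binomial tail gives

$$\frac{\pi[0,j-1]}{j\pi_j}=2\int_{1/2}^1(2s)^{j-1}(2-2s)^{n-j}\,ds .$$

This expression increases with $j$, and at $j=k$ it is less than $\lambda$. The claim follows.

Couple the counts monotonically. Place the ones according to a common uniform ordering of the children, which makes the scheme exact. The number of changed children then equals the difference of the counts. Comparing the first moments of $\mu$ and $\nu$ for both signs gives

$$
1-R_n\le\alpha+(1-\alpha)\lambda\alpha-\alpha\Big(\frac{2k}n-1\Big).
$$

Letting $\alpha\to0$, we obtain

$$C_n\ge1+\frac{2k/n-1}{1+\lambda}.$$

Take $k=\lceil n/2+\frac12\sqrt n\,(\sqrt{\ln n}-1)\rceil$. Stirling's formula gives $\pi_k=\Theta(n^{-1}e^{\sqrt{\ln n}})$, so $\lambda=O(e^{-\sqrt{\ln n}})$. Therefore

$$C_n\ge1+\sqrt{\frac{\ln n}{n}}-O(n^{-1/2}).$$

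Finally, append to each measurement an independent uniform variable, shared by the two trees. This makes the likelihoods non-atomic and changes neither $R_{\rm loc}$ nor the fraction kept by this scheme. ∎
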